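\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Kh}{\widehat K}
\newcommand{\Pb}{\overline P}
\newcommand{\Hb}{\overline H}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large A Uniform Approximation and Sharp Asymptotics for the Continuous Bomber Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the Bomber Problem an aircraft with ammunition $x$ must survive Poisson-arriving enemies for time $t$, and it survives an encounter in which it fires $z$ with probability $1-ve^{-z}$. For continuous $x$ and $t$, the optimal allocation $K(x,t)$ has been found exactly in two regions of small $x$, and up to an error $o(x)$ when $t\to0$ and $x$ is of order $|\log t|$. We give an explicit function $\Kh$ such that $\Kh-1\le K\le\Kh+3$ for all $x,t>0$ and all $v\in(0,1]$. For fixed $v$ we then determine $K(x,t)$ up to an additive $o(1)$ as $x\to\infty$, in every regime of $t$. If also $x/t\to\infty$, we obtain asymptotic equivalents for the logarithms of the optimal survival probabilities. In particular, $K(x,t)\sim\sqrt{x\log x}$ for fixed $t$. Along the way we prove that the fraction $K(x,t)/x$ is nonincreasing in $x$.}

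\section{INTRODUCTION}

In the Bomber Problem of Klinger and Brown (1968), an aircraft holding an amount $x$ of ammunition must stay alive for $t$ more units of time, while enemies arrive as a Poisson process of rate $1$. If it fires $z\in[0,x]$ at an enemy, it survives the encounter with probability
\begin{equation}\label{a}
a(z)=1-ve^{-z},
\end{equation}
where $v\in(0,1]$ is known. Here both $x$ and $t$ are continuous. Let $P(x,t)$ be the optimal probability of survival, and let $H(x,t)$ be the same probability when an enemy is present. With $\Pb=e^tP$ and $\Hb=e^tH$,
\begin{equation}\label{dp}
\Pb(x,t)=1+\int_0^t\Hb(x,s)\,ds,\qquad \Hb(x,t)=\max_{0\le z\le x}a(z)\Pb(x-z,t).
\end{equation}
Bartroff, Goldstein, Rinott, and Samuel-Cahn (2010a, Theorem~1.1) proved that (\ref{dp}) has a unique solution with $P$ bounded, and that this solution is continuous. As in that paper, the optimal allocation $K(x,t)$ is the smallest maximizer in (\ref{dp}). Clearly $1\le\Pb\le e^t$, and $P$ and $H$ increase to $1$ as $x\to\infty$.

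Most work on the problem concerns three monotonicity properties:
\begin{enumerate}
\item[A:] $K(x,t)$ is nonincreasing in $t$;
\item[B:] $K(x,t)$ is nondecreasing in $x$;
\item[C:] $x-K(x,t)$ is nondecreasing in $x$.
\end{enumerate}
Samuel (1970) proved [A] and [C] for discrete ammunition. Bartroff et al.\ (2010a) proved them in the present setting, and we will use [A], which is their Theorem~1.2. Simons and Yao (1990) related [B] to log-concavity of $P(\cdot,t)$, and Kamihigashi (2017) found counterexamples to [B] in the discrete-time problem.

Less is known about the values of $K$. Let $u=1-v$ and $f_u(t)=\log[1+u/(e^{tu}-1)]$, with $f_0(t)=\log(1+1/t)$. Bartroff, Goldstein, and Samuel-Cahn (2010b) showed for most parameter values that $K(x,t)=x$ exactly when $x\le f_u(t)$, the ``spend-it-all'' region. Bartroff (2011) completed that result and showed that $K(x,t)=(x+f_u(t))/2$ for $f_u(t)<x\le2f_u(t)$. For larger $x$, the sharpest published description we know of is Theorem~3.1 of Bartroff et al.\ (2010b). It states that if $t\to0$ and $|\log t|/x\to\rho$, where $\binom{j+1}2^{-1}\le\rho<\binom j2^{-1}$, then
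\begin{equation}\label{old}
K(x,t)=\frac xj+\frac{j-1}2|\log t|+o(x),
\end{equation}
and it gives $1-H$ and $1-P$ up to factors $e^{o(x)}$. The error in (\ref{old}) may be unbounded, and the result does not apply when $t$ is fixed or large.

We remove both limitations. In Section~\ref{sec:unif} we give a formula that is within an absolute constant of $K(x,t)$ on the whole quadrant (Theorem~\ref{thm:unif}). In Section~\ref{sec:asym} we reduce the error to $o(1)$ as $x\to\infty$, for small, fixed and large $t$ (Theorem~\ref{thm:asym}). In the setting of (\ref{old}) this also replaces the factors $e^{o(x)}$ by $1+o(1)$. Consequences for the monotonicity properties are discussed in Section~\ref{sec:disc}. We do not settle [B].

\section{A UNIFORM APPROXIMATION OF $K(x,t)$}\label{sec:unif}

For $y>0$ put
\begin{equation}\label{fns}
\theta(y)=1-y\log\Big(1+\frac1y\Big),\quad \ell(y)=\log(1+y),\quad h(y)=y\theta(y),\quad \omega(y)=\frac{h(y)}{1-(1+y)\theta(y)},
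\end{equation}
and let $\ell,h,\omega$ vanish at $y=0$. The function $\theta$ decreases from $1$ to $0$, so we may define $I$ on $(0,\infty)$ by
$$I(\theta(y))=\tfrac12[\ell(y)-h(y)],\qquad I=0\ \text{ on }[1,\infty).$$

\begin{theorem}\label{thm:unif}
Let
\begin{equation}\label{Khat}
\Kh(x,t)=\min_{j=1,2,\ldots}\Big\{\frac xj+(j-1)\,I\Big(\frac tj\Big)\Big\},
\end{equation}
and let $J=J(x,t)$ be any minimizing index. For all $v\in(0,1]$ and $x,t>0$,
\begin{equation}\label{main}
\Kh(x,t)-1\le K(x,t)\le\Kh(x,t)+3.
\end{equation}
If $\Kh(x,t)\ge2$, then also
\begin{equation}\label{mainH}
e^{-3}\le\frac{-\log H(x,t)}{vJe^{-\Kh(x,t)}}\le e^3.
\end{equation}
\end{theorem}

As $\theta\to0$ we have $I(\theta)=\frac12\log\frac1{2\theta}-\frac14+o(1)$. For small $t$ the $j$th term of (\ref{Khat}) is therefore $x/j+(j-1)|\log t|/2+O(1)$, and (\ref{main}) gives (\ref{old}) with a bounded error. The content of the theorem is that, with $I(t/j)$ in place of $|\log t|/2$, the same type of formula holds everywhere.

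The proof compares marginal values of ammunition, rather than survival probabilities. Define $D$, $k$ and $r$, all functions of $(x,t)$, by
\begin{gather*}
D=1+\int_0^t\Pb(x-K(x,s),s)\,ds,\qquad De^{-k}=\int_0^te^{-K(x,s)}\Pb(x-K(x,s),s)\,ds,\\
r=\Pb(x-K(x,t),t)/D.
\end{gather*}
As Lemma~\ref{lem:euler} below shows, $k(w,t)$ is the size of an optimal shot that leaves $w>0$ in reserve.

For real $m>0$, let $y_m$ solve $\theta(y_m)=t/m$ if $m>t$, and let $y_m=0$ otherwise. Write $\ell_m,h_m,\omega_m$ for the values of $\ell,h,\omega$ at $y_m$, and $I_m=I(t/m)$. Set
$$M_j=j(j+1)I_{j+1},\qquad \mu_0=0,\qquad \mu_j=M_j-M_{j-1}.$$
Then $\Kh=\min_{j\ge1}(x+M_{j-1})/j$, and our approximation to $k$ is
$$\psi(x,t)=\min_{j\ge1}\,(x+M_j)/j.$$

\noindent\textit{Proof.} We will prove that
\begin{equation}\label{kpsi}
\psi-1\le k\le\psi+3\qquad(x\ge0,\ t>0).
\end{equation}
Let $i=i(x,t)$ be any minimizing index for $\psi$. Comparing minimizers with neighboring indices gives
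\begin{equation}\label{nbr}
\mu_i\le\psi\le\mu_{i+1},\qquad \mu_{J-1}\le\Kh\le\mu_J.
\end{equation}
By Lemmas~\ref{lem:euler} and~\ref{lem:facts} below, for each $x$ the function $k-\psi$ is locally Lipschitz in $t$, and
\begin{equation}\label{dkpsi}
\partial_t(k-\psi)=y_{i+1}-r(e^{k-K}-1)\quad\text{for a.e. }t.
\end{equation}
Let $c\ge0$. Lemma~\ref{lem:euler}(b) and the definition of $\psi(x-K,t)$ give
\begin{align}
k\le\psi+c\text{ on }[0,x]\times\{t\}&\ \Longrightarrow\ jK\le x+M_{j-1}+(j-1)c\ \text{ for all }j,\label{up}\\
k\ge\psi-c\text{ on }[0,x]\times\{t\}&\ \Longrightarrow\ jK\ge x+M_{j-1}-(j-1)c\ \text{ for some }j.\label{low}
\end{align}
In (\ref{low}) one takes $j=1$ if $K=x$, and $j=1+i(x-K,t)$ otherwise. Thus (\ref{kpsi}) implies (\ref{main}). We will also use the following elementary fact.
\begin{quote}
$(*)$ If $f$ is absolutely continuous on $[t_0,t_1]$, $f(t_0)\le b$, and $f'\le0$ a.e.\ on $\{f>b\}$, then $f\le b$.
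\end{quote}

Fix a rectangle $[0,x_1]\times[t_0,t_1]$, with $t_0\le1$ so small that $-\log(1-e^{-t_0})>x_1$. On its bottom edge Lemma~\ref{lem:euler} forces $K=x$, and so
\begin{equation}\label{edge}
k(x,t_0)\ge x-\log(1-e^{-t_0})>2x.
\end{equation}
By (\ref{nbr}) and Lemma~\ref{lem:facts}(c), the index $i$ is bounded on the rectangle, say by $N_0$.

\medskip
\noindent\textit{The upper bound.} Consider a point where $k>\psi+3$. Since $k\le x+f_0(t)$ and $\mu_1>f_0(t)-3$, we must have $i\ge2$. Then $k>\mu_2+3>2f_0(t)$ by (\ref{mu12}), so $x\ge k-f_0(t)>k/2$. By (\ref{edge}) the point is not on the bottom edge. Moreover (\ref{rbound}) applies and gives $k(1-r)\le6/e<9/4$. As $k>\mu_i+3$, it follows that
\begin{equation}\label{rmu}
r\ge\frac{\mu_i+3/4}{\mu_i+3}.
\end{equation}

Let $c$ be the supremum of $k-\psi$ on the rectangle, which is finite. Suppose that $c>3$, and put $\eps=(c-3)/N_0$. Wherever $k-\psi>c-\eps$, (\ref{up}) with $j=i$ gives
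$$i(k-K)\ge\mu_i+c-i\eps\ge\mu_i+3.$$
By (\ref{rmu}) and (\ref{mu}), $r(k-K)\ge(\mu_i+3/4)/i\ge\ell_{i+1}$. By convexity,
$$r(e^{k-K}-1)\ge e^{r(k-K)}-1\ge y_{i+1}.$$
So (\ref{dkpsi}) is nonpositive at such points. Now $(*)$ gives $k-\psi\le c-\eps$ on the rectangle, a contradiction.

\medskip
\noindent\textit{The lower bound.} We claim that
\begin{equation}\label{allj}
j(\psi-\ell_{i+1})-x-M_{j-1}\le1\quad\text{for all }j\ge1.
\end{equation}
For $j\le i+1$, the inequality $j\psi\le x+M_j$ bounds the left side by $\mu_j-j\ell_j\le1$. For $j\ge i+1$, raising $j$ by one changes the left side by $\psi-\ell_{i+1}-\mu_j\le0$. This proves the claim.

Now let $c$ be the supremum of $\psi-k$ on the rectangle. Suppose that $c>1$, and put $\eps=(c-1)/(N_0+1)$. On the bottom edge, (\ref{edge}) and $\psi\le x+\mu_1\le x+f_0(t_0)$ give $\psi-k\le\log(1+t_0)<1$. Wherever $\psi-k>c-\eps$, (\ref{low}) and (\ref{allj}) give, for some $j\le N_0+1$,
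$$K\ge\psi-\ell_{i+1}-c+\frac{c-1}j>k-\ell_{i+1}.$$
Since $r\le1$, (\ref{dkpsi}) is nonnegative there, and $(*)$ again gives a contradiction. This proves (\ref{kpsi}) and (\ref{main}).

\medskip
\noindent\textit{The survival probability.} For $J\ge2$, monotonicity of $I_m$ gives $\mu_{J-1}\ge2(J-1)I_J$, so that $x+M_{J-1}=J\Kh\ge J\mu_{J-1}\ge2M_{J-1}$. Hence $x\le J\Kh\le2x$, which also holds for $J=1$. The concave function $\Kh(\cdot,t)$ has slope $1/J$, so $\Kh/\sqrt x$ is nondecreasing in $x$. Using $J/x\ge1/\Kh$, we get for $\Kh(x,t)\ge1$ and $s\ge0$ that
\begin{equation}\label{incr}
\sqrt{1+s}-1\le\Kh\Big(\sqrt{1+s/\Kh}-1\Big)\le\Kh(x+Js,t)-\Kh(x,t)\le s.
\end{equation}
Insert (\ref{main}) and (\ref{incr}) into (\ref{intq}). When $\Kh\ge2$, the ratio in (\ref{mainH}) is then at least $e^{-3}$ and at most
$$\frac e{1-e^{-1}}\int_0^\infty e^{1-\sqrt{1+s}}\,ds=\frac{4e}{1-e^{-1}}<e^3.$$
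This completes the proof. \qed

\medskip
We record one further estimate. By (\ref{allj}) and (\ref{mu}), $|\psi-\Kh-\ell_{i+1}|\le1$, and $i$ is nondecreasing in $x$ because $\psi$ is concave. So (\ref{main}), (\ref{kpsi}) and (\ref{incr}) give, when $\Kh(x,t)\ge1$,
\begin{equation}\label{dom}
\min\{K(x+Js,t)-K(x,t),\ k(x+Js,t)-k(x,t)\}\ge\sqrt{1+s}-7\qquad(s\ge0).
\end{equation}

It remains to prove the three lemmas. Write $q(z)=a'(z)/a(z)=v/(e^z-v)$, a strictly decreasing function.

\begin{lemma}\label{lem:euler}
Let $x\ge0$ and $t>0$.
\begin{enumerate}
\item[(a)] We have $\Pb=Da(k)$, $0<r\le1$, and
$$K-\log(1-e^{-t})\le k\le x+f_0(t).$$
The function $k(x,\cdot)$ is locally Lipschitz, and $\partial_tk=-r(e^{k-K}-1)$ a.e.
\item[(b)] $K(x,t)\le k(x-K(x,t),t)$, with equality if $K(x,t)<x$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} By (\ref{dp}), $D-vDe^{-k}=\Pb$. Thus $D\ge\Pb(x,t)\ge\Pb(x-K,t)$, and $r\le1$. By [A],
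$$e^{-x}(1-1/D)\le e^{-k}\le e^{-K(x,t)}(1-1/D).$$
Together with $1+t\le D\le e^t$, this gives the bounds on $k$. Differentiating the definition of $k$ gives $\partial_te^{-k}=r(e^{-K}-e^{-k})$, which proves (a).

Part (b) is trivial for $x=0$. For $x>0$ we first show that $K(x,t)>0$. This is clear if $v=1$. If $v<1$, then $\log a$ has Lipschitz constant $v/u$. Multiplying every shot of an optimal strategy by $1-\eps/x$ costs nothing when no enemy arrives, and at most a factor $e^{-\eps v/u}$ otherwise. Hence $\Pb(x-\eps,t)\ge1+e^{-\eps v/u}(\Pb(x,t)-1)$, and
$$a(\eps)\Pb(x-\eps,t)\ge a(0)\Pb(x,t)+v\eps+o(\eps).$$
So $0$ is not a maximizer.

Let $w=x-K(x,t)$ and $\eps\ge-K(w,t)$. By [A], the shot $K(w,s)+\eps$ is feasible from $(w+\eps,s)$ for every $s\le t$. Using it in (\ref{dp}) gives
$$\Pb(w+\eps,t)\ge D(w,t)\,a(k(w,t)+\eps),$$
with equality at $\eps=0$. Therefore $\eps=0$ maximizes $a(K(x,t)-\eps)\,a(k(w,t)+\eps)$ over $[-K(w,t),K(x,t)]$. The logarithmic derivative at $0$ is $q(k(w,t))-q(K(x,t))$. It must be nonpositive, and it must vanish if $w>0$. \qed

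\begin{lemma}\label{lem:scale}
For $x,x',t>0$,
\begin{equation}\label{supp}
\log\frac{P(x',t)}{P(x,t)}\ge\int_x^{x'}q\Big(\frac{w\,k(x,t)}x\Big)dw,\qquad
\log\frac{H(x',t)}{H(x,t)}\ge\int_x^{x'}q\Big(\frac{wK(x,t)}x\Big)dw.
\end{equation}
Consequently $k(x,t)/x$ and $K(x,t)/x$ are nonincreasing in $x$,
\begin{equation}\label{intq}
-\log P(x,t)=\int_x^\infty q(k(w,t))\,dw,\qquad-\log H(x,t)=\int_x^\infty q(K(w,t))\,dw,
\end{equation}
and
\begin{equation}\label{rbound}
1-r\le e^{-k}+\tfrac12e^{-k/2}+e^{-k/4}\quad\text{whenever }x\ge k/2.
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Fix $\lambda>0$ and let $\chi(z)=\int_1^\lambda q(\beta z)\,d\beta$, so that $a(z)e^{z\chi(z)}=a(\lambda z)$. We claim that $\chi(z)$ is a convex function of $q(z)$, with value $0$ at $q=0$. Since $q'=-q(1+q)$, the logarithmic derivative in $z$ of $dq(\beta z)/dq(z)$ is $[g(z)-g(\beta z)]/z$, where
$$g(z)=z(1+2q(z))=\frac z{z-\log v}\cdot(z-\log v)\coth\frac{z-\log v}2$$
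is increasing. So $q(\beta z)$ is convex in $q(z)$ for $\beta>1$ and concave for $\beta<1$, and the claim follows.

Put $F(x,t)=\Pb(x,t)e^{x\chi(k(x,t))}$. For $x>0$, consider the random variable that equals $0$ with probability $1/\Pb(x,t)$, and otherwise equals $q(K(x,s))$, where $s$ has density $\Hb(x,s)/\Pb(x,t)$ on $[0,t]$. Its mean is $vDe^{-k}/\Pb=q(k)$. By Jensen's inequality,
$$F(x,t)\le1+\int_0^t\Hb(x,s)e^{x\chi(K(x,s))}\,ds.$$
By Lemma~\ref{lem:euler}(b), with $K=K(x,s)$,
\begin{equation}\label{HF}
\Hb(x,s)e^{x\chi(K)}=a(\lambda K)F(x-K,s),\quad\text{while}\quad\Hb(\lambda x,s)\ge a(\lambda K)\Pb(\lambda(x-K),s).
\end{equation}
Let $d(t)$ be the supremum of $[F(w,s)-\Pb(\lambda w,s)]^+$ over $0\le w\le x$ and $0<s\le t$. It is finite by Lemma~\ref{lem:euler}(a), and the difference vanishes at $w=0$. The last two displays give $d(t)\le\int_0^td(s)\,ds$, so $d=0$. With $\lambda=x'/x$ this is the first inequality in (\ref{supp}), and (\ref{HF}) then gives the second.

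Adding each inequality in (\ref{supp}) to the one with $x$ and $x'$ exchanged shows that $k/x$ and $K/x$ are nonincreasing. The same pairs of inequalities show that $\log P$ and $\log H$ are locally Lipschitz in $x>0$, with a.e.\ derivatives $q(k)$ and $q(K)$. This gives (\ref{intq}).

Finally, let $x\ge k/2$. Then
$$r=a(k)\frac{P(x-K,t)}{P(x,t)}\ge a(k)\frac{H(x,t)}{P(x,t)}\ge a(k)a(k/4)\frac{P(x-k/4,t)}{P(x,t)}.$$
By (\ref{supp}), minus the logarithm of the last ratio is at most $k/4$ times the average of $q$ over $[\lambda k,k]$, where $\lambda=1-k/(4x)\ge1/2$. It is therefore at most $\frac12\log[a(k)/a(k/2)]\le\frac12e^{-k/2}$, and (\ref{rbound}) follows. \qed

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] For $y>0$, $1/2\le(1+y)\theta<1$. The function $h$ increases from $0$ to $1/2$. Also $0<\omega\le1$, with limits $0$ and $1$ at $y=0$ and $y=\infty$, and $\omega(y')/\omega(y)\to1$ whenever $y'/y\to1$.
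\item[(b)] We have $m\,\partial_m\ell_m=\omega_m$, $m\,\partial_mI_m=h_m$ and $m\,\partial_tI_m=-y_m$. In particular $I\ge0$, that is, $h\le\ell$.
\item[(c)] The sequence $\mu_j$ is nondecreasing and tends to infinity, uniformly for bounded $t$. For $j\ge1$,
\begin{equation}\label{mu}
j\ell_{j+1}-\mu_j=\int_j^{j+1}\Big[\Big(m-\frac12\Big)(\ell_{j+1}-\ell_m)+\frac{h_m}2\Big]dm\in\Big[0,\frac34\Big],\qquad|\mu_j-j\ell_j|\le1.
\end{equation}
Moreover,
\begin{equation}\label{mu12}
f_0(t)-3<\mu_1\le f_0(t),\qquad\mu_2>2f_0(t)-3.
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Part (a) follows from
$$\theta(y)=\int_0^1\frac{s\,ds}{y+s},\qquad\omega(y)=\int_0^1\frac{s\,ds}{y+s}\Big/\int_0^1\frac{(1-s)\,ds}{y+s}.$$
Next, $y\theta'=\theta-1/(1+y)$. Hence $dI/d\theta=-y$ and $\theta\,d\ell/d\theta=-\omega$, which gives (b).

By (b), the derivative of $m(m-1)I_m$ is
\begin{equation}\label{Mprime}
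(m-1)\ell_m+I_m=(m-\tfrac12)\ell_m-h_m/2.
\end{equation}
This is nonnegative and nondecreasing for $m\ge1$, and its integral over $[j,j+1]$ is $\mu_j$. Now (\ref{mu}) follows from $0\le\partial_m\ell_m\le1/m$ and $h\le1/2$. By (a),
$$\max\{1,m/(2t)\}\le1+y_m\le1+m/(2t).$$
This shows that $\mu_j\to\infty$. It also gives $f_0(t)-\log2\le\ell_2\le f_0(t)$, which with (\ref{mu}) yields (\ref{mu12}). \qed

\section{SHARP ASYMPTOTICS OF $K(x,t)$}\label{sec:asym}

In this section $v$ is fixed, and we consider sequences $(x,t)$ with $x\to\infty$. Two further definitions are needed.

For the regime of (\ref{old}), define functions on $\mathbb R$ by $\Phi_1(\xi)=\min\{\xi,\xi/2\}$ and
\begin{equation}\label{prof}
e^{-\varphi_j(\xi)}=\int_0^1s^j\exp\Big\{-\Phi_j\Big(\xi+\tbinom{j+1}2\log s\Big)\Big\}ds,\qquad\Phi_{j+1}(\xi)=\varphi_j\big(\xi-\Phi_{j+1}(\xi)\big).
\end{equation}
By induction, the difference quotients of $\Phi_j$ and $\varphi_j$ lie in $[1/(j+1),1/j]$. So the integral converges and the second equation has a unique solution.

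For larger $x$, define $y=y(x,t)>0$ and $n=n(x,t)$ by
\begin{equation}\label{yn}
\frac x{t^2}=\frac{\ell(y)+h(y)}{2\theta(y)^2},\qquad n=\frac t{\theta(y)}.
\end{equation}
The right side of the first equation increases from $0$ to $\infty$, so $y$ is well defined. Note that $y=y_n$ and $x=n^2(\ell+h)/2$. From now on, $\theta,\ell,h,\omega$ without subscripts are evaluated at this $y$. Put
\begin{equation}\label{gamma}
\sigma=\frac12\Big(h+\frac{\ell\omega}{\ell+\omega}\Big),\qquad\gamma(y)=\int_1^\infty\frac{\sigma(sy)}{s^2}\,ds.
\end{equation}
Both functions take values in $(0,3/4)$, and they tend to $0$ as $y\to0$ and to $3/4$ as $y\to\infty$.

\begin{theorem}\label{thm:asym}
Fix $v\in(0,1]$ and let $x\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $t\to0$ and $x/|\log t|\to\tau$, where $\binom j2<\tau<\binom{j+2}2$ for some $j\ge1$. With $\xi=x-\binom{j+1}2|\log t|$,
\begin{gather}
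K=j|\log t|+\Phi_j(\xi)+o(1),\label{iK}\\
1-H\sim vt^j\int_\xi^\infty e^{-\Phi_j(s)}ds,\qquad1-P\sim vt^{j+1}\int_\xi^\infty e^{-\varphi_j(s)}ds.\label{iHP}
\end{gather}
If $\binom j2<\tau<\binom{j+1}2$, then with $c_j=j^{-1}\sum_{i=1}^{j-1}i\log\frac{i+1}2$ these become
\begin{equation}\label{iint}
K=\frac xj+\frac{j-1}2|\log t|+c_j+o(1),\quad1-H\sim vje^{-K},\quad1-P\sim\frac{2vjt}{j+1}e^{-K}.
\end{equation}
\item[(ii)] Suppose that $x/t\to\infty$ and $x/\log(1+1/t)\to\infty$. Then $K\sim n\log(1+y)$, and
\begin{gather}
K=\Kh+\gamma(y)+o(1),\label{iiK}\\
-\log H\sim vne^{-K},\qquad-\log P\sim\frac{vne^{-K}}{1+y}.\label{iiHP}
\end{gather}
\item[(iii)] Suppose that $x/t\to\zeta\in[0,\infty)$. If $\zeta=0$ then $K\to0$. Otherwise $K$ converges to the unique $z>0$ with $za(z)e^{-zq(z)}=\zeta$.
\end{enumerate}
\end{theorem}

Before the proof we comment on the result. Every sequence with $x\to\infty$ has a subsequence that either falls under (i), (ii) or (iii), or has $t\to0$ and $x/|\log t|\to0$. In the last case it eventually lies in the spend-it-all region, where Bartroff (2011) gives $K$ and $P$ exactly. So the description is complete.

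Part (i) sharpens (\ref{old}), with $\tau=1/\rho$. The first constants are $c_1=c_2=0$ and $c_3=\frac23\log\frac32$. The function $\Phi_j$ describes the transition between the $j$th linear piece of (\ref{old}) and the next.

Within part (ii) the behavior changes when $x$ is of order $t^2$. From (\ref{yn}),
$$K\sim x/t\quad\text{if }x/t^2\to0,\qquad K\sim\sqrt{x\log(x/t^2)}\quad\text{if }x/t^2\to\infty.$$
For fixed $t$, both $K$ and $|\log(1-P)|$ are therefore asymptotic to $\sqrt{x\log x}$. More precisely, $I(\theta)=\frac12\log\frac1{2\theta}-\frac14+\frac23\theta+O(\theta^2)$, so for fixed $t$ (\ref{iiK}) reads
$$K(x,t)=\min_{j\ge1}\Big\{\frac xj+\frac{j-1}2\Big(\log\frac j{2t}-\frac12\Big)\Big\}+\frac{2t}3+\frac34+o(1).$$

\subsection{Proof of Theorem \ref{thm:asym}(i)}

We use induction on $j$, following the passage from one region to the next in Bartroff et al.\ (2010b). Write $L=|\log t|$ and $w=x-K(x,t)$. By (\ref{old}), which also follows from (\ref{main}), we have $w/L\to(i-1)(\tau/i-1/2)$ when $\binom i2\le\tau\le\binom{i+1}2$. This limit is continuous in $\tau$, is strictly increasing for $\tau\ge1$, and equals $\binom i2$ at $\tau=\binom{i+1}2$.

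Let $j=1$, so that $\tau<3$ and $\lim w/L<1$. Lemma~\ref{lem:euler} then gives $K(w,t)=w$ for small $t$, and $k(w,t)=w+L+o(1)$. If $w=0$, then $K=L+\xi$, and Lemma~\ref{lem:euler}(b) gives $\xi\le o(1)$. If $w>0$, it gives $K=L+\xi/2+o(1)$ and $\xi\ge-o(1)$. In both cases (\ref{iK}) holds.

Suppose that (\ref{iK}) holds for $j$. We claim that, on the same range of $\tau$,
\begin{equation}\label{ik}
k=(j+1)L+\varphi_j(\xi)+o(1).
\end{equation}
Since $D$ and $\Pb$ tend to $1$ uniformly, $e^{-k}\sim t\int_0^1e^{-K(x,st)}ds$. The function $s\mapsto\exp\{jL+\Phi_j(\xi)-K(x,st)\}$ is at most $1+o(1)$, by [A]. For each fixed $s$, by (\ref{iK}) at $(x,st)$, it differs by $o(1)$ from
$$s^j\exp\Big\{\Phi_j(\xi)-\Phi_j\Big(\xi+\tbinom{j+1}2\log s\Big)\Big\}\in[s^{j/2},1].$$
Bounded convergence gives (\ref{ik}).

Now let $\binom{j+1}2<\tau<\binom{j+3}2$, and write $x=\binom{j+2}2L+\xi$ and $K=(j+1)L+Z$. Then (\ref{ik}) applies at $(w,t)$, and Lemma~\ref{lem:euler}(b) gives $Z=\varphi_j(\xi-Z)+o(1)$. As $\varphi_j$ is increasing, $Z=\Phi_{j+1}(\xi)+o(1)$. This completes the induction.

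For (\ref{iHP}), apply (\ref{iK}) and (\ref{ik}) at $(x+s,t)$ for each fixed $s\ge0$, and use (\ref{intq}). Dominated convergence is justified by (\ref{dom}), since $J\le2x/\Kh$ is bounded. The resulting expressions tend to $0$, so $-\log H\sim1-H$ and $-\log P\sim1-P$.

Finally, induction in (\ref{prof}) shows that, for all sufficiently negative $\xi$,
$$\Phi_j(\xi)=\xi/j+c_j,\qquad\varphi_j(\xi)=\xi/j+c_j+\log\tfrac{j+1}2.$$
Here we use $\int_0^1s^{(j-1)/2}ds=2/(j+1)$ and $(j+1)c_{j+1}=jc_j+j\log\frac{j+1}2$. If $\tau<\binom{j+1}2$ then $\xi\to-\infty$, and (\ref{iint}) follows. \qed

\subsection{Proof of Theorem \ref{thm:asym}(ii)}

The hypothesis says that $A:=x/(t+f_0(t))\to\infty$. All $o(1)$ terms in this subsection refer to this limit. They hold along every such sequence, and so are uniform. We smooth the corners of $\psi$ and then examine points where the error is nearly at its upper limit. The second step adapts the method of Barles and Souganidis (1991) for monotone schemes.

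Let
$$X_0(\kappa,t)=\sum_{j\ge1}(\kappa-\mu_j)^+,\qquad N(\kappa)=\#\{j\ge1:\mu_j<\kappa\}.$$
Then $N$ is the slope of $X_0$ in $\kappa$, and by (\ref{nbr}),
\begin{equation}\label{inv}
X_0(\psi,t)=x,\qquad\Kh+X_0(\Kh,t)=x.
\end{equation}
Fix $W\ge4$, and let $X(\kappa,t)$ be the average of $X_0(\cdot,t)$ over $[\kappa-W,\kappa+W]$. This function is $C^1$, and $\partial_\kappa X>0$ where $X>0$. So $X(\Psi,t)=x$ defines a $C^1$ function $\Psi(x,t)$. Put
$$\delta=\log(1-\partial_t\Psi),\qquad B(d)=x-X(\Psi-d,t)-(\Psi-d).$$
The $o(1)$ terms may depend on $W$, but the constants in $O(1/W)$ are absolute.

Let $\Gamma=k-\Psi$, $\Delta=\Gamma-\gamma$ and $G=n(1+y)^{-1}\partial_t\gamma$, where $\gamma=\gamma(y(x,t))$. These are bounded for large $A$, by (\ref{kpsi}) and Lemmas~\ref{lem:scales} and~\ref{lem:smooth} below. A tilde denotes evaluation at $(x-K,t)$.

By Lemma~\ref{lem:scales}, $K/x\to0$, so $K=\widetilde k$ by Lemma~\ref{lem:euler}(b). Hence $B(\Psi-\widetilde\Psi)=K-\widetilde\Psi=\widetilde\Gamma$. Lemma~\ref{lem:smooth} then gives
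$$n(\Psi-\widetilde\Psi-\delta)=\widetilde\Gamma-\sigma+O(1/W)+o(1).$$
Since $k-K=\Psi-\widetilde\Psi+\Gamma-\widetilde\Gamma$, Lemma~\ref{lem:scales}(c) turns this into
\begin{equation}\label{space}
n(k-K-\delta)=(n-1)(\Delta-\widetilde\Delta)+\Delta-G+O(1/W)+o(1).
\end{equation}
On the other hand, for a.e.\ $t$,
$$\partial_t\Gamma=(1-r)(e^\delta-1)-re^\delta(e^{k-K-\delta}-1).$$
Here $e^\delta-1\sim y\le(1+y)\ell$. Also $k\sim n\ell\to\infty$ and $k/x\to0$, so (\ref{rbound}) gives $n\ell(1-r)\to0$. Therefore
\begin{equation}\label{time}
\frac n{1+y}\,\partial_t\Delta=-(1+o(1))\,n(e^{k-K-\delta}-1)-G+o(1).
\end{equation}

Let $\Lambda=\limsup_{A\to\infty}|k-\psi-\gamma|$. This is finite, does not depend on $W$, and equals $\limsup|\Delta|$ by Lemma~\ref{lem:smooth}. Suppose that $\Lambda>0$. Choose a sign $\varsigma\in\{-1,1\}$ and a sequence $(x_*,t_*)$ along which $A\to\infty$ and $\varsigma\Delta\to\Lambda$. On the box $[x_*/e,x_*]\times[t_*/e,t_*]$, where $A\to\infty$ uniformly, define
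$$E=\varsigma\Delta-\eta\log(x_*/x)-\eta\log(t_*/t),\qquad\eta=\Lambda/8.$$
Let $S$ be the supremum of $E$ on the box, so that $S\to\Lambda$. Let $\eps$ be the minimum of $n^{-2}$ on the box.

Consider any point of the box with $E>S-\eps$. There $\varsigma\Delta=\Lambda+o(1)$, and both logarithms are $o(1)$. Far enough along the sequence, the point is therefore not on the bottom edge, and $(x-K,t)$ also lies in the box. So $\widetilde E\le E+\eps$. As $nK/x\le2+o(1)$, we get
$$\varsigma(\Delta-\widetilde\Delta)\ge\eta\log(1-K/x)-\eps\ge-(2\eta+o(1))/n.$$
By (\ref{space}),
$$\varsigma n(k-K-\delta)\ge\Lambda-2\eta-\varsigma G+O(1/W)+o(1).$$
The right side is bounded. The function $s\mapsto\varsigma n(e^{\varsigma s/n}-1)$ is increasing, and it equals $s+o(1)$ for bounded $s$. So (\ref{time}), together with $n/[(1+y)t]\le2$, gives
$$\frac n{1+y}\,\partial_tE\le-\Lambda+4\eta+O(1/W)+o(1).$$
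If $W$ was chosen large enough, this is eventually negative. Then $(*)$ gives $E\le S-\eps$ on the whole box, a contradiction. Hence $\Lambda=0$, that is,
$$k=\psi+\gamma+o(1).$$

It follows that $K=\widetilde k=\widetilde\psi+c$ with $c=\gamma+o(1)$. By (\ref{inv}), the function $\kappa+X_0(\kappa,t)$ equals $x-c$ at $K-c$ and equals $x$ at $\Kh$. Its slope between these points tends to infinity, so $K-c=\Kh+o(1)$. This is (\ref{iiK}). Dividing (\ref{space}) by $n$ also gives $k=K+\ell+o(1)$.

Now fix $s\ge0$ and replace $x$ by $x+Js$. Since $J/x\to0$, this changes $y$, $n$ and $J$ by factors $1+o(1)$, by Lemma~\ref{lem:scales}. It therefore changes $\ell$ and $\gamma$ by $o(1)$, and increases each of $\Kh$, $K$ and $k$ by $s+o(1)$. Then (\ref{iiHP}) follows from (\ref{intq}), (\ref{dom}) and dominated convergence. This proves (ii), subject to the next two lemmas.

\begin{lemma}\label{lem:scales}
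As $A\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] $n\to\infty$, $n\ell\to\infty$ and $|J-n|\le2$. Each of $\Kh,\psi,K,k$ is asymptotic to $n\ell$. In particular, $nK/x=2\ell/(\ell+h)+o(1)$.
\item[(b)] If $\kappa\sim n\ell$ and $m=N(\kappa)+O(1)$, then $m\sim n$ and $\ell_m=\ell+o(\min\{1,\ell\})$. Hence $y_m\sim y$.
\item[(c)] The derivative of $\log(x/t^2)$ with respect to $\log y$ is bounded away from $0$. Also $G$ is bounded, and $n(\gamma-\widetilde\gamma)+G=\sigma-\gamma+o(1)$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} (a) We have $x\le n^2\ell\le n^2\log(1+n/(2t))$, so $x/f_0(t)\to\infty$ forces $n\to\infty$. If $\ell\ge1$ then $n\ell\ge n$. If $\ell<1$ then $n\le2(1+y)t\le2et$, so $n\ell\ge x/n\ge x/(2et)$. Thus $n\ell\to\infty$.

By (\ref{nbr}), $x_{J-1}\le x\le x_J$, where $x_0=0$ and
$$x_j=j\mu_j-M_{j-1}=j(j+1)\int_j^{j+1}\big[I_m+(1-1/m)h_m\big]dm.$$
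The function $Q(m)=m^2(I_m+h_m)$, with $Q(0)=0$, is strictly increasing where it is positive. Also $Q(n)=x$ and $Q(j-1)\le x_j\le Q(j+1)$. So $J-2\le n\le J+1$.

The derivative of $m\ell_m$ is $\ell_m+\omega_m$, so (\ref{nbr}) and (\ref{mu}) give $\Kh=n\ell+O(\ell+1)\sim n\ell$. Moreover $\Kh\le\psi\le\Kh+\mu_J/J$. The claims for $K$ and $k$ now follow from (\ref{main}) and (\ref{kpsi}).

(b) Since $\mu_1\le\ell<\kappa$ eventually, $N=N(\kappa)\ge1$. By $\mu_N<\kappa\le\mu_{N+1}$ and (\ref{mu}), some $m_0\in[N,N+1]$ has $|m_0\ell_{m_0}-\kappa|\le1$. The ratios $m_0/n$ and $\ell_{m_0}/\ell$ lie on the same side of $1$, and their product tends to $1$, so both tend to $1$. Then $\ell_m-\ell_{m_0}=O(1/n)=o(\ell)$, and $|\ell_m-\ell|\le|\log(m/n)|\to0$.

(c) Using $(\ell+h)'=2\theta$ and $y\theta'=\theta-1/(1+y)$, the derivative in question is
$$T=\frac2{(1+y)\theta}-\frac{2\ell}{\ell+h}.$$
It is positive and continuous, with limits $1$ and $2$ at $y=0$ and $y=\infty$. By (\ref{gamma}), $y\gamma'=\gamma-\sigma$. So, as a function of $\log(x/t^2)$, $\gamma$ has derivative $(\gamma-\sigma)/T$. This derivative is continuous and vanishes at $\pm\infty$, so it is bounded and uniformly continuous. By (a),
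$$n(\gamma-\widetilde\gamma)=\frac{2\ell}{\ell+h}\cdot\frac{\gamma-\sigma}T+o(1),\qquad G=-\frac2{(1+y)\theta}\cdot\frac{\gamma-\sigma}T.$$
Adding the two proves the claim. \qed

\begin{lemma}\label{lem:smooth}
For fixed $W$, as $A\to\infty$,
$$\Psi=\psi+o(1),\qquad\delta=\ell+o(\min\{1,\ell\}),\qquad B(\delta)=\sigma+O(1/W)+o(1).$$
The function $B$ is increasing, and $B'(d)\sim n$ uniformly for bounded $d-\delta$.
\end{lemma}

\noindent\textit{Proof.} Let $\langle\cdot\rangle$ denote the average over $\kappa$ in the window $[\Psi-W,\Psi+W]$. The window contains $\psi$, so $N\sim n$ on it by Lemma~\ref{lem:scales}(b). Hence $X_0(\psi,t)=X(\Psi,t)=X_0(\Psi,t)+o(n)$, which gives $\Psi=\psi+o(1)$.

Since $X_0=N\kappa-M_N$ and $\partial_tM_j=-jy_{j+1}$,
$$e^\delta=\frac{\langle Ne^{\ell_{N+1}}\rangle}{\langle N\rangle}.$$
This gives the claim for $\delta$. The claim for $B'(d)=1+\partial_\kappa X(\Psi-d,t)$ follows from Lemma~\ref{lem:scales}(b).

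If $N_1<N_2$ are two values of $N$ on the window, then $\mu_{N_1+1}$ and $\mu_{N_2}$ lie in the window. By (\ref{mu}), $(N_1+1)(\ell_{N_2}-\ell_{N_1+1})\le2W+2$. So $\ell_{N+1}$ varies by $O(W/n)$ on the window, and $\delta=\langle N\ell_{N+1}\rangle/\langle N\rangle+O(W^2/n^2)$. The integral in (\ref{mu}) and Lemma~\ref{lem:scales}(b) now give
\begin{equation}\label{first}
\langle N\delta-\mu_N\rangle=\frac{\omega+h}2+o(1).
\end{equation}

Put $\eps_j=\mu_j-\mu_{j-1}-\delta$. On the window $\kappa>\delta$, and therefore
\begin{align}
X_0(\kappa-\delta,t)+\kappa-\delta-X_0(\kappa,t)&=\sum_{j\ge1}\big[(\kappa-\mu_j+\eps_j)^+-(\kappa-\mu_j)^+\big]\notag\\
&=\mu_N-N\delta+\sum_{j\ge1}U_j(\kappa).\label{tri}
\end{align}
Apart from endpoints, $U_j(\kappa)$ equals $|\kappa-\mu_j+\eps_j|$ between $\mu_j-\eps_j$ and $\mu_j$, and vanishes elsewhere. Its graph is a triangle of area $\eps_j^2/2$.

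Only indices with $N(\Psi-W-\delta)\le j\le N(\Psi+W)+1$ contribute on the window. By monotonicity, the conclusion of Lemma~\ref{lem:scales}(b) holds for all $m$ within distance $1$ of this range. Differentiating (\ref{Mprime}), we find for some $m\in[j-1,j+1]$ that
$$\mu_j-\mu_{j-1}=\ell_m+(1-1/m)\omega_m+h_m/m=g+o(\min\{1,g\}),\qquad g:=\ell+\omega.$$
Thus $\eps_j=\omega+o(\min\{1,g\})$, and eventually $|\eps_j|\le2$. The number of triangles that meet the window, and the number contained in it, are both $(1+o(1))(2W+O(1))/g+O(1)$, with absolute constants. Since $\omega^2\le\min\{1,g\}$,
$$\Big\langle\sum_jU_j\Big\rangle=\frac{\omega^2}{2g}+O(1/W)+o(1).$$
The average of the left side of (\ref{tri}) is $-B(\delta)$. With (\ref{first}) this finishes the proof, because $(\omega+h)/2-\omega^2/(2g)=\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:asym}(iii)}

We combine a standard large deviation estimate with Lemma~\ref{lem:scale}. Let $b(z)=a(z)e^{-zq(z)}$. Since $b'=-zq'b>0$, the function $zb(z)$ increases from $0$ to $\infty$. For $\zeta>0$, let $z=z(\zeta)$ solve $zb(z)=\zeta$, and put $V(\zeta)=b(z)+\zeta q(z)$. Then $V'(\zeta)=q(z)$.

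Concavity of $\log a$ gives $a(z')\le b(z)e^{q(z)z'}$ for all $z'\ge0$. Applying this to every shot, we get $\Pb(x,t)\le e^{tb(z)+xq(z)}$. Conversely, let $N=\lfloor tb(z)\rfloor$ and fire $x/N$ at each of the first $N$ enemies. This gives $\Pb(x,t)\ge[ta(x/N)]^N/N!$. By Stirling's formula, $t^{-1}\log\Pb\to V(\zeta)$. The same limit holds for $\Hb$, because $a(1)\Pb(x-1,t)\le\Hb(x,t)\le\Pb(x,t)$.

By (\ref{main}), $K\le x/\lfloor t\rfloor+3$ is bounded. Let $\kappa$ be any limit point of $K$. Taking $x'=\lambda x$ in (\ref{supp}) gives
$$V(\lambda\zeta)-V(\zeta)\ge\zeta\int_1^\lambda q(\beta\kappa)\,d\beta.$$
This holds first for $\lambda>1$, which shows that $q(\kappa)<\infty$, and then for all $\lambda>0$. Equality holds at $\lambda=1$, so $q(\kappa)=V'(\zeta)$ and $\kappa=z(\zeta)$.

If $\zeta=0$, then [A] gives $\limsup K(x,t)\le\lim K(x,x/\zeta')=z(\zeta')$ for every $\zeta'>0$. Hence $K\to0$. \qed

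\section{DISCUSSION}\label{sec:disc}

Lemma~\ref{lem:scale} shows that the fraction $K(x,t)/x$ of the ammunition that is fired is nonincreasing in $x$. Since $x-K=x(1-K/x)$, this strengthens [C].

As for [B], the function $\Kh$ is increasing in $x$, so Theorem~\ref{thm:unif} gives
$$K(x',t)\ge K(x,t)-4\quad\text{for all }x'\ge x>0,\ t>0,\ v\in(0,1].$$
Any failure of [B] is thus limited in size by an absolute constant. Our estimates do not exclude small failures, because they control $K$ but give no lower bound on its difference quotients.

We have not tried to optimize the constants $1$ and $3$ in (\ref{main}). By Theorem~\ref{thm:asym}(ii), the values of $K-\Kh$ come arbitrarily close to both $0$ and $3/4$, so a bounded error is the correct order for the formula (\ref{Khat}). The proofs use the form (\ref{a}) of the survival function and the divisibility of the ammunition, and we make no claim for other survival functions or for discrete ammunition.

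\section*{REFERENCES}

\begin{description}
\item Barles, G. and Souganidis, P. E. (1991). Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations. \textit{Asymptotic Analysis} 4: 271--283.
\item Bartroff, J. (2011). A Proof of the Bomber Problem's Spend-It-All Conjecture. \textit{Sequential Analysis} 30; arXiv:1103.0309.
\item Bartroff, J., Goldstein, L., Rinott, Y., and Samuel-Cahn, E. (2010a). On Optimal Allocation of a Continuous Resource Using an Iterative Approach and Total Positivity. \textit{Advances in Applied Probability} 42: 795--815.
\item Bartroff, J., Goldstein, L., and Samuel-Cahn, E. (2010b). The Spend-It-All Region and Small Time Results for the Continuous Bomber Problem. \textit{Sequential Analysis} 29: 275--291.
\item Kamihigashi, T. (2017). 41 Counterexamples to Property (B) of the Discrete Time Bomber Problem. \textit{Annals of Operations Research} 248: 579--588.
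\item Klinger, A. and Brown, T. A. (1968). Allocating Unreliable Units to Random Demands. In \textit{Stochastic Optimization and Control}, H. F. Karreman, ed., pp.~173--209. New York: Wiley.
\item Samuel, E. (1970). On Some Problems in Operations Research. \textit{Journal of Applied Probability} 7: 157--164.
\item Simons, G. and Yao, Y.-C. (1990). Some Results on the Bomber Problem. \textit{Advances in Applied Probability} 22: 412--432.
\end{description}

\end{document}
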